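# Quantum fluctuation in place of thermal fluctuation: equilibrium and finite-time image restoration in the infinite range model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a transverse field can replace temperature in the Bayesian restoration of black-and-white images. We use Inoue's infinite range quantum spin glass, with Gaussian channels for the pixels and the parity checks. In equilibrium the answer is no. For fixed hyper-parameters with a positive pixel weight, the estimate from a Gibbs or ground state reaches the optimal overlap as $N\to\infty$ only if the transverse field vanishes, the temperature is positive and both channel weights satisfy the Nishimori condition. Out of equilibrium the answer is yes. For every $\varepsilon>0$ there is a finite sequence of pulses of the terms of the same Hamiltonian, with amplitudes of either sign, after which one measurement reproduces the optimal thermal estimate on all but an expected fraction $\varepsilon$ of the pixels for large $N$. The sequence depends on the source and channel parameters, but not on $N$ or the data. We also prove a strict equilibrium loss for a nonzero transverse field on the square lattice, with Gaussian pixel noise and no parity checks. No replica or static approximation is used.

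## I. Introduction

Bayesian image restoration is a problem of statistical mechanics. The maximum a posteriori (MAP) estimate is the ground state of a random field Ising model [1]. The maximum posterior marginal (MPM) estimate is the sign of the local magnetization at a finite temperature [2]. Its overlap with the original image is largest under the Nishimori condition, that is, when the Gibbs distribution is the true posterior [3].

Inoue [4] proposed taking the magnetization in a transverse field instead. He asked whether quantum fluctuation can be used in place of thermal fluctuation, and whether some strength of the field gives the optimal restoration. He showed that the quantum overlap cannot exceed the thermal optimum. In the infinite range model without parity checks, he found that it reaches this optimum.

With parity checks the model is a quantum spin glass, and it was treated by the replica symmetric and static approximations. Otsubo *et al.* [5] found in this way that quantum decoding of error-correcting codes comes close to the optimum. Nishimura and Nishimori [6] saw a deficit of about one percent in a related problem on a ladder. Such calculations cannot decide whether equality holds.

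We answer both questions for the infinite range model with Gaussian channels. No fixed positive transverse field is optimal, at any temperature and any positive pixel weight. A time-dependent Hamiltonian, with terms of either sign and tuned to the source and the channels, comes arbitrarily close to the optimum in a time independent of the image size.

For a paramagnetic source, the second result says that the quantum approximate optimization algorithm (QAOA) [7] approaches the Bayes-optimal error at constant depth in the spiked Wigner model with Gaussian side information. Zhou, Basso and Mei [8] studied weak recovery by the QAOA without side information, at a signal strength that grows with the size.

The closest work in method is the proof that the QAOA attains the ground state energy of the Sherrington–Kirkpatrick model [9]. It sorts spins into types by a longitudinal field, forbids a message to revisit a type, reserves helper spins, and uses ensemble control [10]. Our construction shares these devices. The analysis in [9] concerns the tree limit of a model with no hidden signal. We treat a planted model directly at finite size, and our quantum error estimates use only the operator norm of the couplings.

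Section II gives the model and the theorems. Section III treats equilibrium states. Section IV constructs an optimal mean-field algorithm, and Sec. V realizes it by pulses. Section VI discusses the results.

## II. Basic idea and formulation

The original image $\xi\in\{\pm1\}^N$ has probability proportional to $\exp(\frac{\beta_s}{N}\sum_{i<j}\xi_i\xi_j)$, with $\beta_s\ge0$. We receive

$$
\tau_i=s\xi_i+z_i,\qquad J_{ij}=J_{ji}=\frac{\lambda}{N}\xi_i\xi_j+\frac{g_{ij}}{\sqrt N}\quad(i<j),\qquad J_{ii}=0 .
$$

Here $s,\lambda>0$ are fixed, and $z_i,g_{ij}$ are independent standard Gaussians. With probability tending to one, $\|J\|\le\lambda+3$.

In terms of the Pauli matrices $X_i,Y_i,Z_i$, put

$$
H_J=\sum_{i<j}J_{ij}Z_iZ_j,\quad H_m=\frac1N\sum_{i<j}Z_iZ_j,\quad H_\tau=\sum_i\tau_iZ_i,\quad H_x=\sum_iX_i .
$$

The Hamiltonian of [4] is

$$
H=-bH_J-cH_m-hH_\tau-\Gamma H_x ,
$$

where $b,c$ are called $\beta_J,\beta_m$ there. Let $\langle\cdot\rangle$ be the Gibbs average at temperature $T\ge0$. At $T=0$ it is the uniform average over the ground space. For $p=(b,c,h,\Gamma,T)$, the overlap is

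$$
M_N(p)=\mathbb E[\xi_1\,\mathrm{sgn}\langle Z_1\rangle].
$$

The posterior mean $m_i^*$ of $\xi_i$ equals $\langle Z_i\rangle$ at $p^*=(\lambda,\beta_s,s,0,1)$. With $M_N^*=M_N(p^*)$, conditioning on the data gives

$$
M_N^*-M_N(p)=\mathbb E\big[|m_1^*|-m_1^*\,\mathrm{sgn}\langle Z_1\rangle\big]\ \ge\ \mathbb E\big[|m_1^*|;\ m_1^*\langle Z_1\rangle<0\big]. \tag{1}
$$

**Theorem 1.** *Let $p_N\to p=(b,c,h,\Gamma,T)$, with $b,c\in\mathbb R$, $h>0$ and $\Gamma,T\ge0$. If $\liminf_N[M_N^*-M_N(p_N)]=0$, then*

$$
\Gamma=0,\qquad T>0,\qquad h=sT,\qquad b=\lambda T. \tag{2}
$$

Hence the loss (1) stays bounded away from zero, for large $N$, on each compact set of parameters with $h>0$ that avoids (2). This includes the MAP estimate and the quantum ground state estimates.

A *schedule* is a finite product of pulses $e^{i\theta H_a}$, with $a\in\{J,m,\tau,x\}$ and real angles $\theta$. Neither its length nor its angles depend on $N$ or the data.

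**Theorem 2.** *For all $s,\lambda>0$, $\beta_s\ge0$ and $\varepsilon>0$ there is a schedule $U$ such that $\Psi=U|+\rangle^{\otimes N}$, where $X|+\rangle=|+\rangle$, satisfies*

$$
\limsup_{N\to\infty}\ \mathbb E\,\big|\langle\Psi|Z_1|\Psi\rangle-\mathrm{sgn}\,m_1^*\big|\le\varepsilon .
$$

*If $\beta_s\le1$, then $U$ can be chosen as a QAOA circuit with cost $\lambda H_J+sH_\tau$ and mixer $H_x$.*

Thus both a single measurement of $\Psi$ and the rule $\mathrm{sgn}\langle\Psi|Z_i|\Psi\rangle$ have overlap at least $M_N^*-2\varepsilon-o(1)$.

The equilibrium obstruction also occurs for two-dimensional images.

**Theorem 3.** *Let the pixels form an $n\times n$ torus, $n\ge4$, with a nearest neighbor Ising source of coupling $\beta_s>0$. Keep the Gaussian pixel channel, omit the parity checks, and let $H_m$ be the nearest neighbor sum of $Z_iZ_j$. For each $c\in\mathbb R$, $h>0$, $\Gamma>0$ and $T\ge0$, the loss (1) is at least a positive constant independent of $n$.*

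The idea behind Theorems 1 and 3 is that a pixel decides by consulting other pixels. To decide optimally it must weight them by their posterior means. A posterior mean approaches $1$ exponentially in a strong field, whereas quantum fluctuation permits only a power law.

## III. Equilibrium states

### A. One spin in an arbitrary environment

Consider any diagonal Hamiltonian plus $-\Gamma H_x$. Its free energy is $F=\min_\rho[\mathrm{Tr}\rho H-TS(\rho)]$. Fix a site $i$. Let $F^\pm$ be the free energy with $Z_i$ pinned to $\pm1$ and $-\Gamma X_i$ deleted. Put

$$
\Delta=\tfrac12(F^--F^+),\qquad G=F^+-F,\qquad w=\Gamma+T .
$$

Write the diagonal terms containing $Z_i$ as $-Z_i\hat B$, and let $B$ be the average of $\hat B$ with $Z_i$ pinned to $+1$. If $t$ is the longitudinal field at $i$, then $\partial G/\partial t=\langle Z_i\rangle-1$ almost everywhere.

**Lemma 1.**

(a) *If $\Delta>0$, then $G\le w^2/(2\Delta)$. If $|\Delta|>2w$, then $\langle Z_i\rangle$ has the sign of $\Delta$.*

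(b) *$|G-T\ln(1+e^{-2\Delta/T})|\le\Gamma$, where the second term means $2\max(-\Delta,0)$ at $T=0$.*

(c) *$G\ge\sqrt{B^2+\Gamma^2}-B\ge0$.*

*Proof.* Deleting $-\Gamma X_i$ changes $F$ by at most $\Gamma$, which gives (b). For (c), use the pinned Gibbs state as a trial state, with spin $i$ tilted by an angle $\theta$. This gives $F\le F^++B(1-\cos\theta)-\Gamma\sin\theta$, and we minimize over $\theta$.

For (a), let $r$ be the probability that $Z_i=-1$. Dephasing spin $i$ does not lower the entropy, and it affects only the term $-\Gamma X_i$ in the energy. Both $|\langle X_i\rangle|$ and the binary entropy of $r$ are at most $2\sqrt r$. Therefore $F\ge(1-r)F^++rF^--2w\sqrt r$, that is,

$$
0\le G\le2w\sqrt r-2\Delta r .
$$

For $\Delta>0$ this gives $G\le w^2/(2\Delta)$ and $\sqrt r\le w/\Delta$. The case $\Delta<0$ is symmetric. ∎

### B. The infinite range model

We prove Theorem 1. Pass to a subsequence on which the loss tends to zero. We drop the index from $p_N$, and a star marks quantities evaluated at $p^*$. Constants $C$ depend only on $s,\lambda,\beta_s$ and the limit $p$.

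At site $i$ write $\Delta=h\tau_i+U_i$, where $U_i$ does not involve $\tau_i$. As a function of the Gaussian vector $(g_{ij})_j$, $U_i$ is $|b|$-Lipschitz. It differs by at most $|b|\lambda+|c|$ from an odd function of that vector. Gaussian concentration gives

$$
\mathbb P(|U_i|>C+r)\le2e^{-r^2/C}\qquad(r\ge0). \tag{3}
$$

**Step 1: optimality forces close thresholds.** Put $D=U_1/h-U_1^*/s$ and $C_0=2w/h+3$. Suppose that $D>C_0$ and $\tau_1+U_1^*/s\in[-2,-1]$. Then $m_1^*=\tanh(s\tau_1+U_1^*)\le-\tanh s$, while $\langle Z_1\rangle>0$ by Lemma 1(a).

Given $\xi$ and the other data, $\tau_1$ is Gaussian. So this interval has probability bounded below whenever $U_1^*$ is bounded. The case $D<-C_0$ is symmetric. Equations (1) and (3) now imply

$$
\mathbb P(|D|>C_0)\to0. \tag{4}
$$

**Step 2: shifting one row of $J$.** Fix $y_0\ge1$ and $y_1\ge y_0+1$. Let $f$ be the continuous function which is $0$ outside $[y_0,y_1+1]$, is $1$ on $[y_0+1,y_1]$, and is linear on the two remaining intervals. With $\varphi$ the standard Gaussian density, set

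$$
v_j=\frac{f(\tau_j)}{\varphi(z_j)},\qquad O=\frac1N\sum_{j\ge2}v_jZ_j .
$$

The number $v_j$ is a bounded Lipschitz function of $z_j$. Let $v_{\max}$ be its bound.

Replace $J_{1j}$ by $J_{1j}+uv_j/N$ for $j\ge2$, and write $D(u)$ for the new value of $D$. Given $\xi$ and $\tau$, this translates $(g_{1j})_j$ by a vector of norm at most $uv_{\max}$. The Cauchy–Schwarz inequality for the Gaussian density ratio gives

$$
\mathbb P(|D(u)|>C_0)\le e^{u^2v_{\max}^2/2}\,\mathbb P(|D|>C_0)^{1/2}\to0 .
$$

The argument for (3) bounds the second moment of $D(u)$ uniformly in $N$. Hence $\limsup_N|\mathbb ED(u)|\le C_0$ for every fixed $u\ge0$.

Let $\langle\cdot\rangle^\pm$ denote averages with spin 1 pinned. Then $dU_1/du=\frac b2(\langle O\rangle^++\langle O\rangle^-)$ almost everywhere. It follows that

$$
\limsup_N\left|\frac1{2u}\sum_\pm\int_0^u\Big(\frac bh\,\mathbb E\langle O\rangle^\pm_{u'}-\frac\lambda s\,\mathbb E\langle O\rangle^{*\pm}_{u'}\Big)du'\right|\le\frac{2C_0}{u}. \tag{5}
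$$

**Step 3: the response of a strongly biased pixel.** Fix the sign of spin 1 and a shift $u'\in[0,u]$. Let $\bar G(y)$ be the expectation of $G$ for site 2 when $\tau_2$ is set to $y$ and all other variables keep their laws. Put $\Lambda(y)=\int_y^{y+1}\bar G$.

The factor $1/\varphi(z_2)$ in $v_2$ cancels the density of $z_2$. By exchangeability,

$$
\mathbb E\langle O\rangle^\pm=\frac{N-1}N\int f(y)\,\mathbb E\langle Z_2\rangle^\pm_{\tau_2=y}\,dy .
$$

The field at site 2 has derivative $h+O(1/N)$ in $y$. Integration by parts, using $\partial G/\partial t=\langle Z_2\rangle-1$, yields

$$
\mathbb E\langle O\rangle^\pm=y_1-y_0-\frac{\Lambda(y_0)-\Lambda(y_1)}h+o(1). \tag{6}
$$

We claim the following bounds, in which the cases refer to the limit $p$:

$$
\begin{aligned}
&\bar G(y)\le C/y&&\text{always},\\
&\bar G(y)\ge1/(Cy)&&\text{if }\Gamma>0,\\
&C^{-1}e^{-2hy/T}\le\bar G(y)\le Ce^{-2hy/T}&&\text{if }\Gamma=0<T,\\
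&\bar G(y)\le Ce^{-y^2/C}&&\text{if }\Gamma=T=0 .
\end{aligned} \tag{7}
$$

They hold up to errors $o(1)$ that are uniform in $y\in[y_0,y_1+1]$ and $u'\in[0,u]$. The constant $C$ does not depend on $u,y_0,y_1$.

The shift changes row 2 in only one entry, by $O(1/N)$. So for large $N$, (3) holds for $U_2$ with a constant independent of $u,y_0,y_1$. Together with Lemma 1(a,b), this gives the first, third and fourth lines.

For the second line, pin spin 2 to $+1$ and use Lemma 1(c). We have

$$
\mathbb EB\le hy+C+\frac b{\sqrt N}\sum_{j\ge3}\mathbb E[g_{2j}\langle Z_j\rangle],
$$

where $\langle Z_j\rangle$ is taken with spins 1 and 2 pinned. Since $\Gamma>0$, it is smooth in the fields; at $T=0$ this follows from the Perron–Frobenius theorem. Let $\chi_j\ge0$ be its derivative with respect to the field at $j$. Gaussian integration by parts gives

$$
\mathbb E[g_{2j}\langle Z_j\rangle]=\frac b{\sqrt N}\,\mathbb E\chi_j,\qquad 1\ge\mathbb E[z_j\langle Z_j\rangle]=\mathbb E[(h+O(1/N))\chi_j].
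$$

Thus $\mathbb E\chi_j\le2/h$ for large $N$, and $\mathbb EB\le hy+C+2b^2/h$. The function $\sqrt{B^2+\Gamma^2}-B$ is convex and decreasing in $B$. Jensen's inequality proves the second line.

**Step 4: comparison.** Insert (6) and its starred version into (5). Let $N\to\infty$ and then $u\to\infty$, along subsequences. We obtain

$$
\frac bh\Big(y_1-y_0-\frac{\Lambda_0-\Lambda_1}h\Big)=\frac\lambda s\Big(y_1-y_0-\frac{\Lambda_0^*-\Lambda_1^*}s\Big).
$$

Here $\Lambda_k$ is a limit of averages of $\Lambda(y_k)$, so it obeys (7) integrated over $[y_k,y_k+1]$. The starred numbers obey the third line with $h/T=s$.

Let $y_1\to\infty$. The terms linear in $y_1$ give $b/h=\lambda/s\ne0$. Since $\Lambda_1,\Lambda_1^*\to0$, the remaining terms give $\Lambda_0/h-\Lambda_0^*/s\to0$. For every $y_0\ge1$, therefore, the limit points of $\Lambda_0$ lie between two fixed positive multiples of $e^{-2sy_0}$.

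For large $y_0$ this contradicts the second and fourth lines of (7). It is compatible with the third only if $h/T=s$. This proves Theorem 1. ∎

### C. Two dimensions

We prove Theorem 3. Take adjacent pixels 1 and 2, and suppose that the six pixels surrounding them have $\tau_j\ge y$. By Lemma 1(a), pinning these six spins to $+1$ changes the free energy by $O(1/y)$, uniformly in $n$ and the other data. After pinning, the pair decouples from the rest.

The free energy is concave in $\tau_1$, and that of the pair is smooth. So, as $y\to\infty$, both $\langle Z_1\rangle$ and $m_1^*$ tend to their values for the pair, locally uniformly in $(\tau_1,\tau_2)$. By (1), it suffices to find one point $(\tau_1,\tau_2)$ where these two values have opposite signs. A neighborhood of that point, together with the condition on the six pixels, then has probability bounded below uniformly in $n$.

Both values are strictly increasing in $\tau_1$. The posterior mean vanishes at

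$$
s\tau_1=-3\beta_s-\mathrm{artanh}\big[\tanh\beta_s\tanh(s\tau_2+3\beta_s)\big].
$$

This curve is not constant, and it converges exponentially as $\tau_2\to\infty$.

For the quantum pair put $a=h\tau_1+3c$ and $t=h\tau_2+3c$. For large $t$, degenerate perturbation theory [11] describes the two low levels by

$$
-\Big(a+c-\frac{c\Gamma^2}{2t^2}\Big)Z_1-\Gamma X_1-t-\frac{\Gamma^2}{2t}+O(t^{-3}).
$$

The remainder is analytic in $a$, and the two high levels contribute exponentially little. Thus $\langle Z_1\rangle$ vanishes at $h\tau_1=-4c+c\Gamma^2/(2t^2)+O(t^{-3})$.

If $c=0$, this curve is exactly constant. Otherwise it converges as a power. In either case the two curves differ, and the signs are opposite between them. ∎

## IV. Mean-field algorithm

### A. The scalar recursion

Let $m_0$ be the largest solution of $m=\tanh\beta_sm$, and put $\kappa=\beta_sm_0$. For the Curie–Weiss source it is standard that $N^{-1}\sum_i\xi_i-\omega m_0\to0$ in probability, where $\omega$ is the sign of the magnetization. The entropy per pixel tends to that of a single sign with mean $m_0$.

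Let $\xi$ be such a sign, let $z$ be an independent standard Gaussian, and define

$$
x_\gamma=\kappa+\gamma\xi+\sqrt\gamma z,\qquad q(\gamma)=\mathbb E\tanh^2x_\gamma=\mathbb E[\xi\tanh x_\gamma].
$$

The last equality holds because $\tanh x_\gamma=\mathbb E[\xi|x_\gamma]$. Also $q'(\gamma)=\mathbb E\,\mathrm{sech}^4x_\gamma$ [12].

We first show that $\gamma q'(\gamma)<q(\gamma)$. The density of $x_\gamma$ is proportional to $\cosh x$ times that of $x=\kappa+\sqrt\gamma z$. So the claim reads

$$
\gamma\,\mathbb E\,\mathrm{sech}^3x<\mathbb E[\sinh x\tanh x].
$$

The left side decreases in $\kappa\ge0$ and the right side increases. At $\kappa=0$ the left side equals $\mathbb E[x\int_0^x\mathrm{sech}^3]$, and the claim follows from $|x|\le|\sinh x|$ and $|\int_0^x\mathrm{sech}^3|<|\tanh x|$ for $x\neq0$.

Consequently every solution of $\gamma=s^2+\lambda^2q(\gamma)$ has $\lambda^2q'(\gamma)<1$. The solution $\gamma_*$ is therefore unique, and smooth in $(s^2,\lambda^2)$. It is the increasing limit of

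$$
\gamma_0=s^2,\qquad\gamma_{t+1}=s^2+\lambda^2q(\gamma_t).
$$

Write $q_*=q(\gamma_*)$.

### B. The algorithm

Put $\eta_i=\mathrm{sgn}\,\tau_i$. A *block* is the set of pixels for which $|\tau_i|$ lies in a given interval. Its *mass* is the probability of that interval. Given integers $L,K$ and a small $\delta>0$, partition the pixels into

- data blocks $S_1,\dots,S_K$, each of mass $(1-2\delta)/K$;
- registers $R_1,\dots,R_L$, each of mass $\delta/L$;
- reference blocks $A_1,\dots,A_K$, each of mass $\delta/K$.

Set $\alpha=e^{-K}$. Choose a finite set $\mathcal R=-\mathcal R$ such that

$$
\mathrm{th}(x)=|\mathcal R|^{-1}\sum_{r\in\mathcal R}\mathrm{sgn}(x-r)
$$

is uniformly within $\alpha$ of $\tanh x$.

The average $N^{-1}\sum_{a\in A_k}\eta_a$ tends to a positive constant times $\omega m_0$. A fixed multiple $\kappa_k$ of it therefore tends to $\omega\kappa$. If $\beta_s\le1$, take $\kappa_k=0$.

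Stage $k=1,\dots,K$ produces the estimates $\hat\xi_i$ on $S_k$. A *path* at this stage is a sequence $\pi=(k_1,\dots,k_\ell)$ of distinct indices, with $k_1=k$ and $\ell\le L+1$. For $i\in S_{k_\ell}$ define

$$
x_i^\pi=s\tau_i+\kappa_k+\alpha\sum_{a\in A_k}J_{ia}\eta_a+\lambda\sum_{n\notin\pi}\sum_{j\in S_n}J_{ij}\,e_j\,\mathrm{th}\big(x_j^{(\pi,n)}\big). \tag{8}
$$

The last sum is omitted when $\ell=L+1$. For $j\in S_n$ with $n>k$, set $e_j=1$. For $n<k$, set

$$
\zeta_a=\mathrm{sgn}\sum_{j\in S_n}J_{aj}\hat\xi_j\quad(a\in R_\ell),\qquad e_j=\hat\xi_j\,\mathrm{sgn}\sum_{a\in R_\ell}J_{ja}\zeta_a. \tag{9}
$$

Finally, $\hat\xi_i=\mathrm{sgn}\,x_i^{(k)}$ on $S_k$. Outside the data blocks, $\hat\xi_i=\eta_i$.

Equation (8) is belief propagation along paths that never revisit a block. The signs $e_j$ arise because a spin that already holds its answer must be cleared before it can send a message. Its answer is stored temporarily in a register, and $e_j=-1$ marks a failure to clear it.

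Call a field $(x_i)_{i\in S}$ *regular* if, for every real $r$,

$$
\lim_{\rho\to0}\limsup_N\ \mathbb P\big(1\in S,\ \text{and }|\eta_1x_1-r|<\rho\text{ or }|x_1|>1/\rho\big)=0 .
$$

**Lemma 2.** *The fields $x^\pi$ and the two sums in (9) are regular. For every $\varepsilon>0$ one can choose $L,\delta,K$ so that $\limsup_N\mathbb E|\hat\xi_1-\mathrm{sgn}\,m_1^*|\le\varepsilon$.*

The rest of this section proves the lemma.

### C. Analysis of the algorithm

**The registers.** By induction on the stage, $\hat\xi$ on $S_n$ does not depend on the couplings between $S_n$ and the registers. Condition on $\xi$, $\tau$ and these estimates. Put $\mu=|S_n|/N$ and $\nu=|R_\ell|/N$.

The sums defining $\zeta_a$ are then independent Gaussians of variance $\mu$, with means at most $\lambda\mu$ in modulus. In particular they are regular. Gaussian integration by parts gives

$$
\mathbb E[\hat\xi_jg_{aj}\zeta_a]\ge\sqrt{\frac2{\pi\mu N}}\;e^{-\lambda^2\mu/2}.
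$$

The terms of $\hat\xi_j\sum_aJ_{ja}\zeta_a$ are independent. By the central limit theorem this sum is asymptotically Gaussian, with variance $\nu$ and mean at least $\nu\sqrt{2/(\pi\mu)}\,e^{-\lambda^2\mu/2}-\lambda\nu$. So it too is regular. For large $K$, it also follows that

$$
\limsup_N\mathbb P(e_j=-1\mid j\in S_n)\le e^{-c_0K},\qquad c_0=c_0(\delta,L)>0. \tag{10}
$$

**Regularity of (8).** For $i\in S_{k_\ell}$, the variables $(g_{ia})_{a\in A_k}$ enter $x_i^\pi$ only through its third term. Indeed, longer paths do not revisit $S_{k_\ell}$, and earlier stages do not use $A_k$. Thus $x_i^\pi$ is conditionally Gaussian with variance tending to $\alpha^2\delta/K>0$. Tightness follows from the bound on $\|J\|$.

**Removing the errors.** Define $\tilde x^\pi$ by (8) without the third term, with every $e_j=1$, and with $\tanh$ in place of $\mathrm{th}$. Let $E_\ell$ be the maximum, over paths of length $\ell$, of

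$$
\limsup_N\ \mathbb E\Big[N^{-1}\sum_i(x_i^\pi-\tilde x_i^\pi)^2;\ \|J\|\le\lambda+3\Big]^{1/2}.
$$

From (8) and (10), with $C$ depending only on $\lambda$,

$$
E_{L+1}\le C\alpha,\qquad E_\ell\le C\sqrt K\,\big(E_{\ell+1}+\alpha+e^{-c_0K/2}\big).
$$

Hence $\sqrt K\,E_1\to0$ as $K\to\infty$ with $\delta,L$ fixed. This controls the total error over all $K$ data blocks.

**State evolution.** By symmetry take $\omega=+1$. Condition on $\xi$, $\tau$ and the couplings among blocks outside $\pi$, where $\ell\le L$. The variables $\tilde x_i^\pi$ are then independent Gaussians, with mean $\kappa_k+s\tau_i+\lambda^2a^\pi\xi_i$ and variance $\lambda^2v^\pi$, where

$$
a^\pi=\frac1N\sum_{n\notin\pi}\sum_{j\in S_n}\xi_j\tanh\tilde x_j^{(\pi,n)},\qquad v^\pi=\frac1N\sum_{n\notin\pi}\sum_{j\in S_n}\tanh^2\tilde x_j^{(\pi,n)} .
$$

By the law of large numbers and induction from the longest paths, $a^\pi$ and $v^\pi$ converge in probability. The omitted blocks have mass at most $2\delta+L/K$. Gaussian averages of $\tanh$ and $\tanh^2$ are uniformly continuous in the mean and the standard deviation. The same induction therefore shows that both limits approach $q(\gamma_{L-\ell})$ as $K\to\infty$ and $\delta\to0$, uniformly in $\pi$.

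Write $\tilde x_i=\tilde x_i^{(k)}$ on $S_k$, and $\tilde x_i=0$ outside the data blocks. Take the limits

$$
N\to\infty,\quad K\to\infty,\quad\delta\to0,\quad L\to\infty \tag{11}
$$

in this order. The empirical law of $(\xi_i,\tilde x_i)$ then tends to the law of $\omega(\xi,x_{\gamma_*})$. Since $x_{\gamma_*}$ has no atom at zero, $\mathbb P(\hat\xi_1\ne\mathrm{sgn}\,\tilde x_1)\to0$.

### D. Optimality

We use the area argument of Deshpande, Abbe and Montanari [13]. Put $t=s^2$ and $r=\lambda^2$. Let $I_N(t,r)$ be the mutual information per pixel between the image and the data. It is concave in $t$, and the I-MMSE relations [12] read

$$
\partial_tI_N=\tfrac12\,\mathbb E(\xi_1-m_1^*)^2,\qquad\partial_rI_N=\frac1{2N^2}\sum_{i<j}\mathbb E\,\mathrm{Var}(\xi_i\xi_j\mid\tau,J).
$$

Use $\tanh\tilde x_i$ and $\tanh\tilde x_i\tanh\tilde x_j$ as trial estimators. For $t>0$ and $r\ge0$ they give

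$$
\limsup_N\partial_tI_N\le\frac{1-q_*}2,\qquad\limsup_N\partial_rI_N\le\frac{1-q_*^2}4 .
$$

The right sides are the two partial derivatives of

$$
\mathcal I(t,r)=\frac r4(1-q_*)^2+I(\xi;x_{\gamma_*}).
$$

Integrating along $(0,0)\to(t,0)\to(t,r)$ gives $\limsup I_N\le\mathcal I$. At $t=\infty$, both $\lim_NI_N$ and $\mathcal I$ equal the entropy per pixel. Integrating from $t$ to $\infty$ therefore gives $\liminf I_N\ge\mathcal I$. This last integral is dominated, since the estimator $\eta_1$ has an error exponentially small in $t$.

So $I_N\to\mathcal I$, and concavity gives $\mathbb E(\xi_1-m_1^*)^2\to1-q_*$. In the limit (11),

$$
\mathbb E(m_1^*-\tanh\tilde x_1)^2=\mathbb E(\xi_1-\tanh\tilde x_1)^2-\mathbb E(\xi_1-m_1^*)^2\to0 .
$$

The absence of an atom at zero now proves Lemma 2. ∎

## V. Realization by pulses

Dense couplings provide no light cone that would confine the errors of imperfect pulses. We instead keep the state close to a product state and count excitations.

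### A. Distance from a product state

For a product state $\mathbf n=\bigotimes_i|n_i\rangle$, put

$$
\Pi_i=1-|n_i\rangle\langle n_i|,\qquad d(\Psi,\mathbf n)^2=\frac1N\sum_i\|\Pi_i\Psi\|^2 .
$$

This distance is unchanged when the same product unitary acts on $\Psi$ and $\mathbf n$. Replacing $\mathbf n$ by $\mathbf n'$ changes it by at most $(N^{-1}\sum_i\|\Pi_i-\Pi_i'\|^2)^{1/2}$, which we call the distance between the two product states. For any unitary $V$,

$$
d(V\Psi,\mathbf n)\le d(\Psi,\mathbf n)+\Big(\frac1N\sum_i\|[\Pi_i,V]\Psi\|^2\Big)^{1/2}. \tag{12}
$$

We also use the following inequality, valid for a matrix $M$ and Hilbert space vectors $\phi_j$:

$$
\sum_i\Big\|\sum_jM_{ij}\phi_j\Big\|^2\le\|M\|^2\sum_j\|\phi_j\|^2. \tag{13}
$$

Let $\mathbf n,\mathbf n'$ be product states depending on $N$ and the data. We call the transition $\mathbf n\to\mathbf n'$ *realizable* if for every $\varepsilon>0$ there are a schedule $U$ and $\rho>0$ with this property: for all large $N$, with probability at least $1-\varepsilon$, every $\Psi$ with $d(\Psi,\mathbf n)\le\rho$ satisfies $d(U\Psi,\mathbf n')\le\varepsilon$.

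Realizable transitions compose, by choosing the later schedule first. Also, $\mathbf n\to\mathbf n'$ is realizable if, for every $\varepsilon$, there is a realizable transition from $\mathbf n$ to a product state that is within $\varepsilon$ of $\mathbf n'$ with probability at least $1-\varepsilon$ for large $N$.

### B. Single-spin gates

The following is a standard fact of ensemble control [10].

**Lemma 3.** *Let $I\subset(0,\infty)$ be a compact interval, $f$ a continuous real function on $I$, and $P\in\{X,Y,Z\}$. Then $e^{if(y)P}$ is a uniform limit on $I$ of finite products of $e^{i\theta yZ}$ and $e^{i\theta X}$ with constant angles.*

*Proof.* By the Lie product formulas, the continuous maps $I\to su(2)$ whose one-parameter groups can be so approximated form a closed Lie algebra. It contains $iX$ and $iyZ$. Taking commutators gives $iy^{2k}X$, $iy^{2k+1}Y$ and $iy^{2k+1}Z$ for all $k\ge0$. Even polynomials and odd polynomials are each dense in $C(I)$. ∎

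The operators $X_i,\eta_iY_i,\eta_iZ_i$ form a Pauli triple, and $\tau_iZ_i=|\tau_i|\,\eta_iZ_i$. Consider a gate $\prod_ie^{if(|\tau_i|)P_i}$, with $P_i$ a fixed member of this triple and $f$ piecewise continuous. By Lemma 3, pulses of $H_\tau$ and $H_x$ produce this gate up to an error $\bigotimes_iE_i$. The quantity $N^{-1}\sum_i\|E_i-1\|^2$ can be made arbitrarily small, with probability tending to one.

Such gates therefore give realizable transitions. They include the flip $X_S=\prod_{i\in S}X_i$ of a block, up to a phase. They also include the preparation of the configuration $Z_i=\eta_i$ from $|+\rangle^{\otimes N}$.

### C. Gates between two blocks

The next lemma shows that small single-spin errors remain small after conjugation by the dense interaction.

**Lemma 4.** *Let $W=\exp(i\sum_{j<k}M_{jk}Z_jZ_k)$, with $M$ real symmetric and zero on the diagonal. Let $E=\bigotimes_jE_j$ be unitary, with $\|E_j-1\|\le\epsilon_j$. For all $\Psi$ and $\mathbf n$,*

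$$
d(W^\dagger EW\Psi,\mathbf n)\le d(\Psi,\mathbf n)+C(1+\|M\|^2)\Big(\frac1N\sum_j\epsilon_j^2\Big)^{1/2},
$$

*where $C$ is an absolute constant.*

*Proof.* Each $\Pi_i$ is a combination of $1$, $Z_i$ and $\sigma_i^\pm=(X_i\pm iY_i)/2$ with bounded coefficients. By (12) it suffices to bound the commutators of these operators with $V=W^\dagger EW$. First, $\|[Z_i,V]\|\le2\epsilon_i$.

Next, $W\sigma_i^\pm W^\dagger=\sigma_i^\pm e^{iP_i}$ with $P_i=\pm2\sum_jM_{ij}Z_j$. Let a prime denote conjugation by $E$, and put $\Phi=W\Psi$. Then

$$
\|[\sigma_i^\pm,V]\Psi\|\le2\epsilon_i+\|(e^{iP_i'}-e^{iP_i})\Phi\| .
$$

Differentiating $e^{-itP_i}e^{itP_i'}$ bounds the last term by

$$
\sup_{0\le t\le1}\|e^{-itP_i'}(P_i'-P_i)e^{itP_i'}\Phi\| .
$$

Both $P_i$ and $P_i'$ are sums of single-spin operators. The $j$th term of $P_i'-P_i$ has norm at most $4|M_{ij}|\epsilon_j$, and the conjugation changes it by at most $16M_{ij}^2\epsilon_j$. Hence

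$$
\|(e^{iP_i'}-e^{iP_i})\Phi\|\le2\Big\|\sum_jM_{ij}(Z_j'-Z_j)\Phi\Big\|+16\sum_jM_{ij}^2\epsilon_j .
$$

Square and sum over $i$. Use (13) for the first term. For the second, the symmetric matrix $(M_{ij}^2)$ has row sums, and hence norm, at most $\|M\|^2$. ∎

**Lemma 5.** *Let $M$ be the coupling matrix of $H_J$ or $H_m$, and let $S,S'$ be disjoint blocks. Suppose that $\mathbf n$ has definite values $Z_j=\sigma_j$ on $S'$. Then the rotation of each spin $i\in S$ by $\exp(i\theta Z_i\sum_{j\in S'}M_{ij}\sigma_j)$ is realizable from $\mathbf n$.*

*Proof.* Consider the exact gate $V=\exp(i\theta\sum_{i\in S,j\in S'}M_{ij}Z_iZ_j)$. It is the stated rotation times

$$
V'=\exp\Big(i\theta\sum_{i\in S}Z_i\hat b_i\Big),\qquad\hat b_i=\sum_{j\in S'}M_{ij}(Z_j-\sigma_j).
$$

The operator $V'$ commutes with $\Pi_i$ for $i\notin S$. For $i\in S$ we have $\|[\Pi_i,V']\Psi\|\le|\theta|\,\|\hat b_i\Psi\|$. Also $\|(Z_j-\sigma_j)\Psi\|=2\|\Pi_j\Psi\|$ on $S'$. By (12) and (13), the rotated state $\mathbf n'$ satisfies

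$$
d(V\Psi,\mathbf n')\le(1+2|\theta|\|M\|)\,d(\Psi,\mathbf n). \tag{14}
$$

To produce $V$, let $H_M$ be the term with coupling matrix $M$, and put $H_M^S=X_SH_MX_S$. Then

$$
4\sum_{i\in S,j\in S'}M_{ij}Z_iZ_j=H_M-H_M^S-H_M^{S'}+H_M^{S\cup S'} .
$$

The four terms commute. So $V$ is a product of four pulses and a fixed number of block flips.

Replace each flip by its approximation from Sec. V B, and commute the errors to the right. The result is $V$ times a fixed number of factors of the form in Lemma 4. Their coupling matrices have norm at most $|\theta|\|M\|$, and their single-spin errors can be made arbitrarily small. Lemma 4 and (14) complete the proof. ∎

### D. Conditional flips

**Lemma 6.** *Let $(x_i)_{i\in S}$ be a regular field. Suppose that, for every $\theta$, the rotation $\prod_{i\in S}e^{i\theta x_iZ_i}$ is realizable from every product state that agrees with $\mathbf n$ outside $S$. Then, for each $r$, flipping exactly those $i\in S$ with $\eta_ix_i<r$ is realizable from $\mathbf n$.*

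*Proof.* Put $y_i=\eta_ix_i+a$ for a large constant $a$. By the hypothesis and Sec. V B, the gates $e^{i\theta y_i\eta_iZ_i}$ and $e^{i\theta X_i}$ on $S$ are realizable in any order. Apply Lemma 3 on $[a/2,3a/2]$, with $P=X$ and with $f$ a continuous approximation to $\frac\pi2\mathbf 1\{y<a+r\}$.

By regularity and Markov's inequality, with probability as close to one as we wish, only an arbitrarily small fraction of the $y_i$ lie outside this interval or near the jump. The resulting product state is therefore arbitrarily close to the flipped state. ∎

### E. Proof of Theorem 2

Choose $L,\delta,K$ by Lemma 2, and prepare the configuration $Z_i=\eta_i$.

Fix a stage $k$ and a path $\pi$ of length $\ell$. Call a product state *ready* for $\pi$ if:

- each data block $S_n$ with $n\notin\pi$ holds $\hat\xi$ if $n<k$, and $\eta$ if $n>k$;
- $A_k$ and the registers $R_\ell,\dots,R_L$ hold $\eta$.

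The other spins may be in any product state. We claim that $\prod_{i\in S_{k_\ell}}e^{i\theta x_i^\pi Z_i}$ is realizable from every ready state, for every $\theta$. We use downward induction on $\ell$.

The first term of (8) is a single-spin gate. The second and third are given by Lemma 5 with $S'=A_k$, using $H_m$ and $H_J$ respectively. This settles $\ell=L+1$. For $\ell\le L$, treat each $n\notin\pi$ in turn as follows.

1. If $n<k$, flip each $a\in R_\ell$ for which $\eta_a\sum_{j\in S_n}J_{aj}\hat\xi_j<0$. The register now holds $\zeta$. Then flip each $j\in S_n$ for which $\eta_j\sum_{a\in R_\ell}J_{ja}\zeta_a<0$. Both operations are realizable by Lemmas 2, 5 and 6. Whether $n<k$ or $n>k$, the block $S_n$ now holds $\eta_je_j$.

2. For each $r\in\mathcal R$, flip the spins $j\in S_n$ with $\eta_jx_j^{(\pi,n)}<r$. The state is ready for $(\pi,n)$, so this is realizable by the induction hypothesis and Lemma 6. The block now holds $e_j\,\mathrm{sgn}(x_j^{(\pi,n)}-\eta_jr)$. Apply Lemma 5 from $S_n$ to $S_{k_\ell}$, with $M=J$ and angle $\theta\lambda/|\mathcal R|$. Then repeat the flip to undo it.

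3. If $n<k$, repeat the two flips of step 1 in reverse order.

Because $\mathcal R=-\mathcal R$, the accumulated rotation on $S_{k_\ell}$ is exactly the $n$th contribution to (8). Every other spin returns to its previous state. This proves the claim.

At stage $k$, use the claim and Lemma 6 to flip the spins $i\in S_k$ with $\eta_ix_i^{(k)}<0$. This changes $\eta_i$ into $\hat\xi_i$. Composing the $K$ stages shows that the transition from $|+\rangle^{\otimes N}$ to $|\hat\xi\rangle$ is realizable. Moreover,

$$
\frac1N\sum_i\big|\langle\Psi|Z_i|\Psi\rangle-\hat\xi_i\big|=2\,d(\Psi,|\hat\xi\rangle)^2 .
$$

Exchangeability and Lemma 2 now give the stated bound.

If $\beta_s\le1$, then $H_m$ was never used. Conjugation by $e^{i\pi H_x/2}$ fixes $H_J$ and reverses $H_\tau$. Since these two terms commute, a pulse of either is a product of pulses of $\lambda H_J+sH_\tau$ and $H_x$. The schedule is then a QAOA circuit. ∎

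## VI. Summary and discussion

In the infinite range model with Gaussian parity checks, Inoue's overlap inequality is strict in the limit for every fixed $\Gamma>0$ and $h>0$. It is also strict for the MAP estimate. The proof does not need to know the phase of the decoder, so it applies whether or not replica symmetry is broken. The equality found in [4] without parity checks is therefore special to that case. By Theorem 3 it does not extend to the square lattice either.

The terms of the same Hamiltonian, applied in finite time to a pure state, approach the thermal optimum. Together, the two theorems separate diabatic from adiabatic restoration. Given any compact set of hyper-parameters with $h>0$ and $T=0$, there is one schedule whose single measurement has, for all large $N$, a larger overlap than every ground state estimate in that set.

The results have limits. The equilibrium loss is detected through rare events, and we give no useful numerical lower bound on it. We have not shown that it is uniform as $h\to0$ with the other parameters fixed. Theorem 1 also leaves the optimal values of $c$ undetermined.

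The schedules of Theorem 2 are very long, use both signs of each term, and require the source and channel parameters. They give no speedup over classical message passing. Whether varying $\Gamma$ alone suffices, with the classical Hamiltonian held fixed, remains open.
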